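\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Sym}{\mathcal{S}}

\begin{document}
\title{Preference Evolution under Dynamic Partner Choice:\\ The Cost of Parochialism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask which preferences survive when types are private and partners learn about each other only by interacting. Agents meet anonymously, repeatedly play a finite symmetric game that is not constant-sum, and may separate at any time. We study stable outcomes in the limit where exogenous separations and gains from deviating vanish. Among types that treat all outsiders alike and weakly prefer their own kind, we characterize those that are evolutionarily dominant. Roughly, their utility is material payoff less a penalty that vanishes, whoever the partner is, on some efficient pattern of play. Morally constrained selfish types qualify, and parochial efficient types do not. If some efficient action pair divides payoffs unequally, the former dominate the latter. This reverses the ranking that Wang and Wu obtain under incomplete information in a static model.
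\end{abstract}

\section{Introduction}

People care about what their partners do, and often also about who their partners are. Can the second concern survive selection? In the indirect evolutionary approach of \citet{GY}, agents act on their preferences but reproduce according to their material payoffs. With hidden preferences and uniform random matching, this process favors self-interested behavior \citep{EY,OV,DEY}.

\citet{WW} reach a different conclusion by letting agents choose their partners. They study two kinds of preferences. A \emph{morally constrained selfish} agent values her own payoff, but only when play is efficient. A \emph{parochial efficient} agent values the joint payoff, but only when her partner shares her type. Both are evolutionarily dominant when types are observed. When types are private, parochial efficient types remain dominant in every game, whereas morally constrained selfish types are dominated in games such as the Battle of the Sexes. Partner choice thus appears to explain a taste for one's own kind.

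Their model is static. Information about types is carried by public labels, and fitness is measured after the labels have formed, so whatever was spent to produce the information is not counted. Wang and Wu list history-dependent matching and play as their first open question. They suggest that parochial efficient types may remain dominant there, since two such agents have identical interests.

This paper answers the question for an anonymous market with voluntary separation. Single agents meet at random. Partners can talk, use public randomization, observe each other's actions, and leave after any period. Every period counts toward fitness. A steady state is stable if neither an individual nor a small group of agents of one type can gain by deviating. As in the static model, deviators who act jointly must gain however the others respond. We take the limit in which the rate of exogenous separation and the permitted gain from deviating both vanish. Stable outcomes exist for every pair of types (Proposition \ref{p:exist}). The material game can be any finite symmetric game that is not constant-sum.

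Our first main result identifies the survivors (Proposition \ref{p:char}). It applies to every type that treats outsiders alike and weakly prefers its own kind at each action pair. This class contains both of Wang and Wu's types and all types that ignore the partner's type. Such a type is dominant if and only if it is \emph{scrupulously selfish}. This means that, after rescaling, its utility with an outsider is at most its material payoff, the joint utility of two of its members is at most their joint payoff, and utility equals material payoff with every partner in both roles of some efficient action pair. Many moral concerns satisfy these conditions. A strict preference for one's own kind, however slight, does not.

Our second main result is that the static ranking is reversed (Proposition \ref{p:reverse}). Parochial efficient types are dominant in none of these games, and they can be outperformed by an arbitrarily small minority. If some efficient action pair divides payoffs unequally, they are dominated by the morally constrained selfish type itself. The outcomes in which they lose also withstand renegotiation by partners at every history on the path of play. Under a different refinement, modeled on the intuitive criterion, a suitable rival beats them in every remaining outcome, by a margin that does not depend on its population share (Proposition \ref{p:intuitive}).

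The reason is that screening for behavior is cheap, while screening for identity can be expensive. A partner who breaks an agreement can be left at once and does one period of damage. This removes the obstacle that morally constrained selfish agents face in the static model. An outsider who keeps every agreement, on the other hand, departs only if the relationship is made unattractive to her. That can use up a fixed share of the relationship's value. Parochial agents are willing to pay this price, and they pay it in fitness.

\subsection{Related Literature}

The material game, the specification of preferences, the definition of dominance, and the cautious treatment of blocking come from \citet{WW}. Preferences that depend on the partner's type follow \citet{HK}. Wang and Wu's suggestion about dynamics draws on \citet{AL}, who show under complete information that coalitions with identical interests cannot be held below their coalitional minmax. Our solution concept is not theirs, but the suggestion is correct in our model when types are observable (Remark \ref{r:obs}).

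The market is the one used in the literature on voluntarily separable repeated games \citep{GR,Kranton,CM,FO,Graser}. There, slow starts and wasteful gifts deter cheating by agents whose objectives are given. Here the objectives are what evolves, and waste arises between agents who have no wish to cheat each other. Our deviating groups use a version of the secret handshake of \citet{Robson}. The one-period partners in our constructions play a role like that of the myopic agents in \citet{GR}.

That a selfish type cannot be outperformed by a type it can imitate is the familiar argument of \citet{EY} and \citet{OV}. That argument does not say which other types do as well, or whether they secure the efficient payoff. Screening by sacrifice goes back to \citet{Spence} and, for exclusive groups, to \citet{Iannaccone}. Our last result adapts the reasoning of \citet{CK}. Finally, \citet{AW} and \citet{Newton} derive moral preferences from assortativity that is supplied by the matching process. In our model any assortativity must be produced by behavior.

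\section{Population, Material Game, and Partnerships}

A unit mass of agents play a symmetric game with finite action set $A$ and \textbf{material payoff} $\pi:A^2\to(0,\infty)$. Let $W(a,a')=\pi(a,a')+\pi(a',a)$ and $m=\max W$, and let $\E$ be the set of \textbf{efficient} pairs, at which $W=m$. \emph{We assume throughout that the game is not constant-sum}, so that $\E\neq A^2$.

An \textbf{agreement} is a distribution $\alpha\in\Delta(A^2)$. It is efficient if $\alpha[\E]=1$. Let $\rho$ exchange the two coordinates, and let $\Sym=\{\alpha:\rho(\alpha)=\alpha\}$ be the polytope of symmetric agreements. Functions on $A^2$ are extended linearly to measures. Thus $\pi(\alpha)\le m/2$ for $\alpha\in\Sym$, with equality exactly when $\alpha$ is efficient.

A type-$t$ agent who plays $a$ against a type-$t'$ partner playing $a'$ has utility $u_t(a,a',t')$. The set of possible types includes all those constructed below. Up to positive affine transformations, Wang and Wu's two types are
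\begin{align*}
\text{morally constrained selfish:}\quad&u_t(a,a',t')=\pi(a,a')\mathbf 1_{\{(a,a')\in\E\}},\\
\text{parochial efficient:}\quad&u_t(a,a',t')=W(a,a')\mathbf 1_{\{t'=t\}}.
\end{align*}
A \textbf{population} $(\theta,\tau,\varepsilon)$ has two distinct types, with a share $\varepsilon\in(0,1)$ of type $\tau$. We write $R$ for a bound on the difference between any two values of $u_\theta$, or of $u_\tau$, in this population.

Time is discrete. At the start of each period, single agents are paired uniformly at random. Every partnership then goes through five steps.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item A fair coin assigns the partners to roles 1 and 2.
\item They simultaneously send costless messages from $\{0,1,2,\dots\}$.
\item They observe a uniform draw from $[0,1]$.
\item They simultaneously choose actions, which both observe.
\item Either may leave. If neither does, nature ends the partnership with probability $\eta\in(0,1)$, the \textbf{friction}.
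\end{enumerate}
The draw lets partners implement any agreement by publicly recommending an action pair. An agent observes neither her partner's type nor her partner's earlier relationships. In particular, she does not learn the type from her own utility, which she evaluates using her beliefs. A \textbf{strategy} is a measurable, possibly random, rule of behavior that depends on the history of the current partnership.

Let $N(s,s')[a,a']$ be the expected number of periods in which $(a,a')$ is played in a partnership between strategies $s$ and $s'$. Its total mass $L(s,s')\in[1,1/\eta]$ is the expected length of the partnership.

Divide the population into finitely many groups, where group $i$ has type $t_i$, strategy $s_i$, and mass $n_i>0$. Suppose a mass $f_i$ of group $i$ is single at the start of each period, and put $\sigma_i=f_i/(\sum_jf_j)^{1/2}$. The mass of group-$i$ agents with a group-$j$ partner is then $\sigma_i\sigma_jL(s_i,s_j)$. A \textbf{steady state} is a friction and a list of groups with weights $\sigma_i>0$ such that
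\begin{equation}\label{e:ss}
n_i=\sigma_i\sum_j\sigma_jL(s_i,s_j)\quad\text{for all }i,\qquad \sum_in_i=1.
\end{equation}
Such weights exist for any strategies and masses.\footnote{This is symmetric matrix scaling \citep{Sinkhorn}. The function $\frac12\sum_{i,j}L(s_i,s_j)e^{z_i+z_j}-\sum_in_iz_i$ is coercive, and its first-order conditions are \eqref{e:ss} with $\sigma_i=e^{z_i}$.} Since $L\ge1$, the total weight $\bar\sigma=\sum_i\sigma_i$ is at most one. A type-$t$ agent who uses $s$ obtains the long-run average utility
\[
v_t(s)=\frac{\sum_j\sigma_j\,u_t(N(s,s_j),t_j)}{\sum_j\sigma_j\,L(s,s_j)}.
\]

The \textbf{outcome} of a steady state records who is with whom and what they play. It is the family $Q$ of measures $Q_{tt'}=\sum_{i:t_i=t}\sum_{j:t_j=t'}\sigma_i\sigma_jN(s_i,s_j)$. Writing $|\cdot|$ for total mass, type $t$ has mass $n_t=\sum_{t'}|Q_{tt'}|$ and spends a fraction $\mu_t[t']=|Q_{tt'}|/n_t$ of its time with type $t'$. Its average utility and average material payoff are
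\[
V_t=\frac1{n_t}\sum_{t'}u_t(Q_{tt'},t'),\qquad G_t=\frac1{n_t}\sum_{t'}\pi(Q_{tt'}).
\]
We use the same formulas for limits of outcomes. Because $Q_{t't}=\rho(Q_{tt'})$,
\begin{equation}\label{e:agg}
n_\theta G_\theta+n_\tau G_\tau\le m/2.
\end{equation}

\section{Preference Evolution with Dynamic Partner Choice}

\subsection{Stable Outcome}\label{s:stable}

The simplest way to organize a joint deviation is a \textbf{pledge} to an agreement $\alpha\in\Sym$. An agent who follows a pledge opens each partnership with a fixed message $k\ge1$ and always plays her part of $\alpha$. She leaves if and only if her partner opens with another message or departs from a recommendation. A pledge protects its followers from any behavior by the rest of the population.

\begin{lemma}\label{l:pledge}
In any steady state, a type-$t$ group of mass $n$ that follows a pledge to $\alpha$ obtains average utility at least $\min_{t'}u_t(\alpha,t')-R\sqrt{\eta/n}$.
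\end{lemma}

If the followers were often single, they would soon meet one another and stay together. Their partnerships must therefore be long on average, and each contains at most one period of disobedience.

\begin{definition}\label{d:stable}
Fix a steady state and a tolerance $\xi\ge0$.
\begin{itemize}
\item[(i)] The state is \textbf{internally stable} if $v_t(s)\le V_t+\xi$ for both types $t$ and all strategies $s$.
\item[(ii)] A \textbf{blocking group} is a type $t$ and a pledge with the following property: a type-$t$ group of mass $\sqrt\eta$ that follows the pledge obtains more than $V_t+\xi$ in every steady state that contains it and has the same friction and type masses.
\end{itemize}
A \textbf{stable outcome} of $(\theta,\tau,\varepsilon)$ is a limit $Q$, with $n_\tau=\varepsilon$, of outcomes of internally stable steady states without blocking groups, along a sequence with $\eta\to0$ and $\xi\to0$.
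\end{definition}

Internal stability with $\xi=0$ is Nash equilibrium. Allowing a vanishing tolerance strengthens statements about all stable outcomes, and we rely on it in our general constructions. Example \ref{x:bos} shows that parochial agents can also lose at zero tolerance.

\begin{proposition}\label{p:exist}
Every population has a stable outcome.
\end{proposition}

Definition \ref{d:stable} permits few joint deviations, so a negative result might merely reflect partners' inability to renegotiate. We therefore also consider blocking by pairs, of any types and with arbitrary plans.

Consider a partnership at the start of one of its periods, possibly the first. Given its history, Bayes' rule yields independent posteriors over the groups of the two partners. For a partner of type $t$, let $L$ be the expected number of remaining periods and $S$ the expected sum of $u_t-V_t$ over those periods, both conditional on the history and her type. Thus $S$ is her surplus over returning to the market. A \emph{proposal} names a targeted type of positive posterior probability on each side and gives each a continuation strategy. Once the behavior of the nontargeted types is specified, it yields new values $\hat L$ and $\hat S$.

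\begin{definition}\label{d:pair}
A proposal forms a \textbf{blocking pair} if, for all continuation strategies of the nontargeted types, both targeted agents have $\hat S-S>\xi(\hat L+L)$. An outcome is \textbf{pairwise stable} if it is a limit as in Definition \ref{d:stable}, with the absence of blocking groups replaced by the absence of blocking pairs at almost every history on the path of play. It is \textbf{strongly stable} if one sequence satisfies both requirements.
\end{definition}

\subsection{Evolutionary Dominance}\label{s:dom}

Following \citet{WW}, call $\theta$ \textbf{evolutionarily dominant} if $G_\theta\ge G_\tau$ in every stable outcome of every population $(\theta,\tau,\varepsilon)$. Say that $\theta$ is \textbf{evolutionarily dominated} by $\tau$ if, for every $\varepsilon$, all stable outcomes have $G_\theta\le G_\tau$ and some stable outcome has $G_\theta<G_\tau$.

\begin{definition}\label{d:scr}
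A type $\theta$ is \textbf{scrupulously selfish} if, after a positive affine transformation of its utility,
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(i)] $u_\theta(a,a',t)\le\pi(a,a')$ for all $(a,a')$ and all $t\ne\theta$;
\item[(ii)] $u_\theta(a,a',\theta)+u_\theta(a',a,\theta)\le W(a,a')$ for all $(a,a')$;
\item[(iii)] for some $e\in\E$, $u_\theta(\cdot,t)=\pi$ at $e$ and $\rho(e)$ for every $t$, including $t=\theta$.
\end{itemize}
\end{definition}

For a type that ignores its partner's type, this says that utility is material payoff less a nonnegative scruple, which is zero in both roles of some efficient pair. Selfish and morally constrained selfish types qualify in every game. The inequity-averse types of \citet{FS} qualify if some efficient pair has equal payoffs. The type with utility $W$ qualifies exactly when all efficient pairs have equal payoffs.

Call $\theta$ \textbf{weakly homophilic} if there are functions $I\ge O$ on $A^2$ such that $u_\theta(\cdot,\theta)=I$ and $u_\theta(\cdot,t)=O$ for all $t\ne\theta$. Types that ignore the partner's type have $I=O$. Parochial efficient types have $I=W$ and $O=0$.

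\begin{proposition}\label{p:char}
Fix a material game that is not constant-sum.
\begin{itemize}
\item[(i)] A scrupulously selfish type $\theta$ has $G_\theta\ge m/2\ge G_\tau$ in every stable outcome of every population $(\theta,\tau,\varepsilon)$.
\item[(ii)] If $\theta$ is weakly homophilic and not scrupulously selfish, then some population $(\theta,\tau,\varepsilon)$ has a strongly stable outcome with $G_\theta<G_\tau$.
\end{itemize}
Hence a weakly homophilic type is evolutionarily dominant if and only if it is scrupulously selfish.
\end{proposition}

For part (i), a pledge to play $e$ and $\rho(e)$ with equal probability secures utility $m/2$, and the type's average material payoff is at least its average utility.

Part (ii) rests on four ways to fail. A type may be content with inefficient play among its own members. It may be content with exploitation by outsiders. It may give up too much material payoff in the hope of finding a generous outsider. Or it may give up material payoff to get rid of outsiders who would behave exactly as insiders do. The last two failures involve paying early in a relationship for a benefit that comes later. We construct a strongly stable outcome for each failure, using a rival with constant utility, and show by linear programming duality that a type avoiding all four is scrupulously selfish.

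In particular, no weakly homophilic type with $I>O$ on $\E$ is dominant. Take any utility function on $A^2$ and add a positive bonus for a partner of one's own type. However small the bonus, the resulting type fails.

When the scrupulously selfish type is the incumbent, part (i) needs only deviations by pairs who have already met.

\begin{proposition}\label{p:pair}
If $\theta$ is scrupulously selfish and $\varepsilon<1/2$, then every pairwise stable outcome of $(\theta,\tau,\varepsilon)$ has $G_\theta\ge m/2\ge G_\tau$.
\end{proposition}

\begin{remark}
We have not required blocking plans to be self-enforcing. The only plan used in Propositions \ref{p:char}(i) and \ref{p:pair} is the pledge just described. If $V_\theta$ stays bounded below $m/2$, two type-$\theta$ partners prefer keeping this pledge to breaking it and falling back to $V_\theta$, as soon as $(1-\eta)(m/2-V_\theta)/\eta\ge R$. Both results therefore survive a requirement of obedience between the targeted agents, and the negative results survive a fortiori. Wang and Wu ask in addition for obedience against all nontargeted behavior. The proofs of their Propositions 5 and 6 remain valid without this addition, so it is not what produces their ranking.
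\end{remark}

\section{Parochialism and the Cost of Sorting}\label{s:par}

\subsection{The Reversal}

\begin{proposition}\label{p:reverse}
Fix a material game that is not constant-sum, and let $\theta$ be parochial efficient.
\begin{itemize}
\item[(i)] There is a type $\tau$ such that, for every $\varepsilon\in(0,1)$, some strongly stable outcome has $G_\theta<G_\tau$.
\item[(ii)] If some efficient pair has unequal material payoffs, then $\theta$ is evolutionarily dominated by a morally constrained selfish type $\tau$. For every $\varepsilon\in(0,1)$, the strict inequality holds in a strongly stable outcome.
\end{itemize}
\end{proposition}

Part (ii) covers every game in which Proposition 5 of \citet{WW} shows morally constrained selfish types to be dominated. The next example uses the game with which they illustrate that result.

\begin{example}\label{x:bos}
Let $\theta$ be parochial efficient, let $\tau$ be morally constrained selfish, and let the game be
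\[
\begin{array}{c|cc}
&x&y\\\hline
x&1,1&4,2\\
y&2,4&1,1
\end{array}
\]
Every partnership starts with a standoff of $T$ periods in which both partners play $x$. The next coin toss fixes their roles for good: role 1 plays $x$ and role 2 plays $y$. A type-$\tau$ agent who draws role 2 plays it once and leaves, while a type-$\theta$ agent stays. Any departure from this schedule ends the partnership, and messages are ignored.

Let $B=(1-\eta)^T$, and let the share of type $\theta$ among single agents be
\[
q=1-\frac{4(1-B)}{3B(1-\eta)}.
\]
Choose $T$ so that $B\to40/43$ as $\eta\to0$, which gives $q\to9/10$. For small $\eta$ this steady state is an exact Nash equilibrium, and it has no blocking group or pair even at $\xi=0$ (Appendix \ref{a:ex}). In the limit,
\[
\varepsilon=\frac7{130},\qquad G_\theta=\frac{115}{41}\approx2.80,\qquad G_\tau=\frac{25}7\approx3.57.
\]
\end{example}

A parochial agent who wins the toss learns whether her partner is one of her own, because only her own kind stays in role 2. This prospect compensates her for the standoff. The standoff, in turn, keeps losers from leaving to try again. Two parochial agents cannot safely agree to skip it, since outsiders could accept the same proposal and remain hidden. They thus spend a fixed share of their lives on inefficient play, however small the friction.

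\begin{remark}\label{r:obs}
Suppose instead that partners observe each other's types, so that a pledge can include leaving every outsider. The proof of Lemma \ref{l:pledge} then gives the bound $u_t(\alpha,t)-R\sqrt{\eta/n}$. In the limit a parochial efficient type has $V_\theta=m$, so it is matched only with itself and plays efficiently. By \eqref{e:agg}, $G_\theta=m/2\ge G_\tau$. The reversal therefore needs private information as well as dynamics.
\end{remark}

\subsection{Rational Outsiders}

Cautious deviators fear imitation even by outsiders who would lose from it. One might hope that parochial agents would do better without this fear. To examine this, call a stable outcome \textbf{intuitive} if there are no distinct types $t,t'$ in the population and no $\alpha\in\Sym$ such that
\[
u_t(\alpha,t)>V_t\qquad\text{and}\qquad\max\{u_{t'}(\alpha,t),\,u_{t'}(\alpha,t')\}<V_{t'}.
\]
Such a pledge would hurt type $t'$ with any partner, and it would benefit type $t$ if type $t'$ stayed away.

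Consider a rival who is selfish but enjoys the company of type $\theta$:
\begin{equation}\label{e:adm}
u_\tau(a,a',t)=\pi(a,a')+b\,\mathbf 1_{\{t=\theta\}},\qquad b>0.
\end{equation}
She can adopt the strategy of any type-$\theta$ group. Averaging over these groups, internal stability gives $V_\tau\ge G_\theta+b\mu_\theta[\theta]$ in the limit. Equivalently,
\begin{equation}\label{e:mimic}
G_\tau-G_\theta\ge b\,(\mu_\theta[\theta]-\mu_\tau[\theta]).
\end{equation}
The term in parentheses is the index of assortativity of \citet{Bergstrom}. Against this rival, any type that succeeds in sorting loses fitness. In an intuitive outcome, parochial agents sort completely.

\begin{proposition}\label{p:intuitive}
Let $\theta$ be parochial efficient, and let $\tau$ satisfy \eqref{e:adm} with
\[
0<b<\min\{\min\pi,\ (m-\min W)/2\}.
\]
For every $\varepsilon\in(0,1)$ an intuitive stable outcome exists, and every such outcome has
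\[
\mu_\theta[\theta]=1,\qquad G_\tau=\frac m2,\qquad G_\theta=\frac m2-b.
\]
\end{proposition}

In Wang and Wu's prisoners' dilemma, with payoffs $(4,4)$, $(1,5)$, $(5,1)$ and $(3,3)$, every $b<1$ is allowed. An arbitrarily rare rival can then push parochial incumbents almost down to the payoff of mutual defection. This refinement presumes that partners hold to a wasteful pledge after it has screened out the rival, and we do not claim that these outcomes are pairwise stable. Proposition \ref{p:reverse} covers partners who can renegotiate.

\section{Concluding Remarks}

In the market studied here, partner choice lets a wide range of moral preferences secure the efficient payoff even though types are hidden. Among weakly homophilic types, however, dominance requires an efficient way of playing in which the agent does not care who her partner is. Parochialism loses its static advantage once the cost of sorting enters fitness.

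Several questions remain open. We have not characterized dominance for types that sometimes prefer outsiders or that distinguish among them. We have proved general existence for stable outcomes, but not for pairwise stable ones. Our results also concern vanishing frictions and perfectly observed actions. With noisy observation, screening for behavior becomes costly too, and the set of survivors may change.

\appendix
\section{Omitted Proofs}

Throughout, $o(1)$ denotes a quantity that vanishes as $\eta\to0$, uniformly over strategies and histories. When a limit $Q$ and the steady states approaching it both appear, $V_t(Q)$ refers to the limit and $V_t$ to the steady state.

\subsection{Proofs for Section \ref{s:stable}: Stable Outcome}

\subsubsection{Proof of Lemma \ref{l:pledge}}

Let $s$ be the pledge and $s'$ any strategy. In each period the recommended pair has law $\alpha$ in either role, and it is independent of whether that period is reached. The realized pair differs from the recommended one in at most one period, the last. Hence
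\begin{equation}\label{e:one}
\big|u_t(N(s,s'),t')-L(s,s')\,u_t(\alpha,t')\big|\le R.
\end{equation}
Let the group have weight $\sigma_i$. Since $L(s,s)=1/\eta$, equation \eqref{e:ss} gives $\sigma_i\le\sqrt{\eta n}$, and so
\begin{equation}\label{e:long}
\sum_j\sigma_jL(s,s_j)=n/\sigma_i\ge\sqrt{n/\eta}.
\end{equation}
Sum \eqref{e:one} over partners with weights $\sigma_j$, divide by the left side of \eqref{e:long}, and use $\bar\sigma\le1$. The group's utility is then within $R\sqrt{\eta/n}$ of the average of $u_t(\alpha,t')$ weighted by the time spent with each type $t'$. \qed

\subsubsection{Tools for Constructing Stable Outcomes}

For $q\in\Delta(\{\theta,\tau\})$, define
\[
g_t=\max_{\alpha\in\Sym}\min_{t'}u_t(\alpha,t'),\qquad h_t(q)=\max_{\alpha\in\Sym}\sum_{t'}q[t']u_t(\alpha,t').
\]
Note that $g_t\le h_t(q)$ for every $q$.

\begin{lemma}\label{l:group}
Let the outcomes of steady states with $\eta\to0$ converge to $Q$, in which both types have positive mass. There are tolerances $\xi\to0$ under which these states eventually have no blocking group if and only if $V_t(Q)\ge g_t$ for both types.
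\end{lemma}

\begin{proof}
If there is no blocking group, Lemma \ref{l:pledge} gives $V_t+\xi\ge g_t-R\eta^{1/4}$. This proves necessity.

For the converse, call an agent a \emph{drifter} if she sends message $0$, plays a fixed action, and leaves. Fix a type-$t$ group of mass $\sqrt\eta$ pledged to $\alpha$, and let $t'$ minimize $u_t(\alpha,t')$. If $t'=t$, let everyone else drift. If $t'\ne t$, let all type-$t'$ agents follow the same pledge and let the other type-$t$ agents drift.

By \eqref{e:long}, the group spends at most a fraction $\eta^{1/4}$ of its time with drifters. By \eqref{e:ss}, groups with the same strategy have weights proportional to their masses. So when $t'\ne t$, the group spends at most a fraction $\sqrt\eta/n_{t'}$ of its time with itself. In both cases, the proof of Lemma \ref{l:pledge} bounds its utility by $u_t(\alpha,t')+o(1)\le g_t+o(1)\le V_t+o(1)$, uniformly over pledges.
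\end{proof}

Our constructions use drifters and clubs. A \textbf{club} has an entry distribution $q$ over types, a probation agreement $r\in\Sym$, and a number $\ell\in[0,1]$. If $\ell=1$, the club is \textbf{plain} and its members follow a pledge to $r$. If $\ell<1$, it also has a \emph{sorting rule}. This specifies a report $\phi_i(t)\in\{0,1\}$ for each role $i$ and type $t$, and it assigns to each pair of reports either an agreement or separation. Any other report leads to separation.

Each club has its own nonzero opening message. For $\ell<1$, let $T$ be the least positive integer with $\ell_\eta\equiv1-(1-\eta)^T\ge\ell$, so that $\ell_\eta\to\ell$. Members follow the pledge to $r$ for $T$ periods. In period $T+1$ they report according to their types and that period's roles. If an agreement is assigned, they play it in those roles from then on and leave after any disobedience. Otherwise they play a fixed action and leave. In all other periods after the first, they send message $0$ and ignore the partner's message.

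Let $\Gamma_{tt'}$ be the agreement assigned to types $t$ and $t'$, seen from the side of $t$ and averaged over her two roles, with separation counted as the zero measure. The club's outcome is
\[
C_{tt'}=q[t]q[t']\big(\ell r+(1-\ell)\Gamma_{tt'}\big).
\]
For a benchmark utility $v$, define
\begin{align*}
P_t(v)&=\sum_{t'}q[t']u_t(r,t')-v,\\
X_t(v)&=\frac12\sum_{i=1}^2\max_k\sum_{k'}\Big[\sum_{t':\,\phi_{3-i}(t')=k'}q[t']\big(u_t(\gamma^i_{kk'},t')-v\big)\Big]_+ .
\end{align*}
Here $\gamma^i_{kk'}$ is the agreement, seen from role $i$, when that role reports $k$ and the other reports $k'$. Terms with separation are zero, and $X_t=0$ in a plain club. Thus $P_t$ is the flow surplus during probation, and $X_t\ge0$ is the best flow surplus available afterward by choosing a report and then deciding whether to stay. The club \textbf{offers no gain} to type $t$ at $v$ if
\[
P_t(v)\le0\qquad\text{and}\qquad \ell P_t(v)+(1-\ell)X_t(v)\le0.
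\]
Drifters are described by a distribution $z$ over types and actions. Their outcome is $Z_{tt'}[a,a']=z[t,a]z[t',a']$.

\begin{lemma}\label{l:club}
Let $Q=\zeta Z+\sum_c\omega_cC^c$ have total mass one and contain both types, where $\zeta\ge0$ and there are finitely many clubs $c$, each with $\omega_c>0$. Suppose that, for both types $t$, every club offers no gain at $V_t(Q)$ and
\begin{equation}\label{e:drift}
\max_a\sum_{t',a'}z[t',a']\,u_t(a,a',t')\le V_t(Q).
\end{equation}
Then $Q$ is a limit of outcomes of internally stable steady states with $\eta,\xi\to0$. If also $V_t(Q)\ge g_t$ for both types, $Q$ is stable.
\end{lemma}

\begin{proof}
Give the type-$t$ members of club $c$ the weight $q_c[t]\sqrt{\omega_c\eta}$. Give type-$t$ drifters who play $a$ the weight $z[t,a](\zeta+\sqrt\eta)^{1/2}$. Omit groups of weight zero. Matches within club $c$ contribute $\omega_cC^c+o(1)$ to the outcome, and matches among drifters contribute $(\zeta+\sqrt\eta)Z$. All other matches last one period and contribute $o(1)$. Rescaling the weights by a common factor that tends to one therefore gives steady states whose outcomes converge to $Q$. The rescaling does not affect $v_t(s)$.

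Fix a type $t$ and a strategy $s$, and let $v=V_t(Q)$. We bound the expected sum of $u_t-v$ over one partnership. Against a random drifter it is nonpositive by \eqref{e:drift}, since all drifters send the same message.

Against a random member of a club, replace each period's surplus by the surplus at the recommended pair, and by zero in a period whose reports call for separation. Only the last period can be affected, so the sum changes by at most $R$. In a plain club the modified sum has nonpositive expectation, because $P_t(v)\le0$.

If $\ell<1$, let $p_k$ be the probability of reaching period $k$ when exogenous separation is ignored. It is nonincreasing in $k$. For $k\le T+1$ it does not depend on the member's type, since both types behave alike during probation. Probation therefore contributes
\[
\sum_{k=1}^T(1-\eta)^{k-1}p_kP_t(v)\le p_{T+1}\ell_\eta P_t(v)/\eta.
\]
The coin in period $T+1$ is independent of the past, and the agent's report is independent of her partner's type. Given the reports, the partner's later behavior does not depend on type. The remaining periods thus contribute at most $p_{T+1}(1-\ell_\eta)X_t(v)/\eta$. The two bounds have a nonpositive sum, because $\ell_\eta\ge\ell$, $P_t\le0\le X_t$, and the club offers no gain.

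The clubs have total weight $O(\sqrt\eta)$, and the drifters have total weight at least $\eta^{1/4}$. Hence $v_t(s)\le v+O(\eta^{1/4})=V_t+o(1)$, uniformly in $s$. The last claim follows from Lemma \ref{l:group}.
\end{proof}

In these steady states, the histories on the path of play are of three kinds. At the \emph{empty history}, both sides have the same distribution of types, which converges to the type marginal of $z$. At a \emph{probation history}, two members of a club are about to start one of periods $2,\dots,T+1$ (any period after the first, in a plain club), and both posteriors equal $q$. The remaining histories come \emph{after sorting}.

\begin{lemma}\label{l:pairs}
Consider the steady states constructed in Lemma \ref{l:club}.
\begin{itemize}
\item[(a)] Suppose that in each club containing type $t$, its average utility is $V_t(Q)$, and either the club is plain or type $t$ avoids separation at sorting with positive probability. Then type $t$ has $S\ge-o(1)L$ at the empty history and at all probation histories.
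\item[(b)] If both posteriors equal $q$ and a proposal targets type $t$ on both sides, then some behavior of the nontargeted type gives one of the targeted agents $\hat S\le(h_t(q)-V_t)\hat L$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) At the empty history $S=0$, by the definition of $V_t$. In a plain club, $L=1/\eta$ and $\eta S=V_t(Q)-V_t=o(1)$.

In any other club, let $P=P_t(V_t(Q))$, and let $X^0$ be the expected flow surplus over $V_t(Q)$ after sorting under the prescribed behavior. By assumption $\ell P+(1-\ell)X^0=0$. Since $P\le0$, we have $X^0\ge0$. At a probation history, $\eta S=\ell'P+(1-\ell')X^0+o(1)$ for some $\ell'\le\ell_\eta$, so $\eta S\ge-o(1)$. Moreover, $\eta L$ is at least the probability of avoiding separation at sorting, a positive constant.

(b) Let the nontargeted type on each side copy the proposed strategy for that side. Play is then independent of types. The two surpluses sum to $2\hat L\big(\sum_{t'}q[t']u_t(\alpha,t')-V_t\big)$, where $\alpha\in\Sym$ is the symmetrized distribution of the remaining play.
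\end{proof}

\subsubsection{Proof of Proposition \ref{p:exist}}

Let $\alpha_t$ attain $g_t$. Consider a static game in which each agent joins the plain club for $\alpha_\theta$, joins the plain club for $\alpha_\tau$, or drifts with some action $a$. A club pays the expected utility of its agreement given the club's composition. Drifting with $a$ pays the expected utility of $a$ against the distribution $z$ of drifters.

Require each type to put probability at least $\kappa$ on each option, where $\kappa>0$ is small. Payoffs are then continuous, and Kakutani's theorem gives an equilibrium of the constrained game. Let $\kappa\to0$ along a subsequence on which the choices, both club compositions, and $z$ converge. In the limit, each type uses only options that are best given the limiting compositions and $z$.

Let $Q$ be the resulting mixture of drifters and nonempty clubs. Then $V_t(Q)$ is type $t$'s highest payoff over all options, so no club offers a gain and \eqref{e:drift} holds. The club for $\alpha_t$ pays type $t$ at least $g_t$ at any composition, so $V_t(Q)\ge g_t$. By Lemma \ref{l:club}, $Q$ is stable. \qed

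\subsection{Proofs for Section \ref{s:dom}: Evolutionary Dominance}

Positive affine transformations of utility only rescale the tolerance. They do not change the sets of limit outcomes, so we normalize utilities freely.

\subsubsection{Proof of Proposition \ref{p:char}}

\textbf{Part (i).} Normalize as in Definition \ref{d:scr}, and let $\bar e$ be the equal mixture of $e$ and $\rho(e)$. By (iii), $u_\theta(\bar e,t)=m/2$ for every $t$, so Lemma \ref{l:group} gives $V_\theta\ge m/2$. Since $Q_{\theta\theta}$ is symmetric, (i) and (ii) give $G_\theta\ge V_\theta$. Now apply \eqref{e:agg}.

\medskip\noindent
\textbf{Part (ii).} Let $w=\max_{\alpha\in\Sym}I(\alpha)$. Among the maximizers, let $\alpha^*$ have the highest value of $O$. Since $I\ge O$, we have $O\le w$ on $\Sym$ and $h_\theta(q)\le w$ for every $q$. Also $I(\gamma)+I(\rho(\gamma))\le2w$ for every agreement $\gamma$, and therefore
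\begin{equation}\label{e:flip}
O(\gamma)\ge w\quad\Longrightarrow\quad I(\rho(\gamma))\le w.
\end{equation}

Let $\tau$ have constant utility. We use two clubs. The \emph{main club} has entry distribution $q$, contains all type-$\theta$ agents, and gives them average utility $v$. If it is not plain, its members report their types. The \emph{second club} is plain, contains only type $\tau$, and plays an efficient $\beta\in\Sym$.

\medskip\noindent
\emph{Claim.} A mixture of these clubs with positive weights and total mass one is strongly stable if:
\begin{itemize}\setlength{\itemsep}{0pt}
\item[(C1)] $h_\theta(q)\le v$ and $O(\beta)\le v$;
\item[(C2)] $\ell P_\theta(v)+(1-\ell)X_\theta(v)\le0$ in the main club;
\item[(C3)] when $\ell<1$, type $\theta$ avoids separation with positive probability, and if two type-$\theta$ agents stay together, they play $\alpha^*$ and $v\le w$.
\end{itemize}

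To prove the claim, take $\zeta=0$. Let drifters have type distribution $q$ and, independently of type, play a symmetric Nash equilibrium of the one-shot game with utility $q[\theta]I+q[\tau]O$. The equilibrium payoff is at most $h_\theta(q)$, so \eqref{e:drift} holds for $\theta$. By (C1) and (C2), neither club offers $\theta$ a gain, and $g_\theta\le h_\theta(q)\le v$. All conditions for $\tau$ are trivial. Lemma \ref{l:club} therefore applies.

Type $\tau$ always has $\hat S=S=0$, so a blocking pair must target $\theta$ on both sides. At the empty history and at probation histories, Lemma \ref{l:pairs} and (C1) give $\hat S-S\le o(1)(\hat L+L)$ for one side. After sorting, two type-$\theta$ agents have $L=1/\eta$ and $S=(w-V_\theta)L$. By Lemma \ref{l:pairs}(b), one of them has $\hat S-S\le(V_\theta-w)(L-\hat L)\le o(1)L$, since $\hat L\le L$ and $v\le w$. A tolerance that vanishes slowly enough thus excludes all blocking pairs. This proves the claim.

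We now obtain $G_\theta<G_\tau$ in four cases. In the first three, $v\ge w$, so (C1) holds for any efficient $\beta\in\Sym$.

\medskip\noindent
\emph{Case 1: some inefficient $r\in\Sym$ has $I(r)=w$.} Let the main club be plain, contain only type $\theta$, and play $r$. Then $v=w$, the claim applies, and $G_\theta=\pi(r)<m/2=G_\tau$.

\medskip\noindent
\emph{Case 2: some agreement $\gamma$ has $O(\gamma)\ge w$ and $\pi(\gamma)<m/2$.} Take $q[\theta]=1/2$, $\ell=0$, and any $r\in\Sym$. Partners who report different types play $\gamma$, with the one reporting $\theta$ in the first coordinate. Others separate. Then $v=O(\gamma)$, and $X_\theta(v)=0$ by \eqref{e:flip}, so the claim applies. As $\varepsilon\to1$, almost all type-$\tau$ agents are in the second club. Hence $G_\tau\to m/2>\pi(\gamma)=G_\theta$.

\medskip\noindent
\emph{Case 3: some $r\in\Sym$ and some agreement $\gamma$ satisfy $I(r)<w<O(\gamma)$ and}
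\begin{equation}\label{e:ratio}
\frac{\pi(\gamma)-m/2}{O(\gamma)-w}<\frac{m/2-\pi(r)}{w-I(r)}.
\end{equation}
Take $q[\tau]=\iota\in(0,1)$ and probation agreement $r$. After sorting, two type-$\theta$ agents play $\alpha^*$, mixed pairs play $\gamma$ as in Case 2, and two type-$\tau$ agents separate. Let $d_\iota=w-(1-\iota)I(r)-\iota O(r)>0$, and choose $\ell\in(0,1)$ so that
\[
\ell d_\iota=(1-\ell)\,\iota\,(O(\gamma)-w).
\]
Then $v=w$ and $P_\theta(w)=-d_\iota$. By \eqref{e:flip}, $X_\theta(w)=\iota(O(\gamma)-w)$, so the claim applies. Since $\pi(\alpha^*)\le m/2$, the difference $G_\theta-m/2$ is at most a positive multiple of
\[
\ell\Big(\pi(r)-\frac m2\Big)+(1-\ell)\iota\Big(\pi(\gamma)-\frac m2\Big)
=\ell\Big[\pi(r)-\frac m2+d_\iota\frac{\pi(\gamma)-m/2}{O(\gamma)-w}\Big].
\]
By \eqref{e:ratio}, this is negative for small $\iota$. Fix such an $\iota$. As $\varepsilon\to1$, $G_\theta$ is unchanged and $G_\tau\to m/2$.

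\medskip\noindent
\emph{Case 4: $\alpha^*$ is efficient and $O(\alpha^*)<w$.} Fix any $\varepsilon\in(0,1)$. Since $\Sym$ has finitely many vertices, $\alpha^*$ maximizes $(1-\iota)I+\iota O$ on $\Sym$ for all small $\iota>0$. Choose such an $\iota<\varepsilon$ and set $q[\tau]=\iota$. Then $O(\alpha^*)\le h_\theta(q)<w$.

Let $\beta=\alpha^*$, and let $r\in\Sym$ be inefficient. After sorting, two type-$\theta$ agents play $\alpha^*$ and all other pairs separate. Then
\[
v=\frac{\ell\,[(1-\iota)I(r)+\iota O(r)]+(1-\ell)(1-\iota)w}{\ell+(1-\ell)(1-\iota)},
\]
which lies in $(h_\theta(q),w)$ for small $\ell>0$. We have $X_\theta(v)=(1-\iota)(w-v)$, so (C2) holds with equality and the claim applies.

Let $M\in(0,1-\varepsilon)$ be the mass of type-$\theta$ agents in probation. The mass of type-$\tau$ agents in the main club is $M\iota/(1-\iota)<\varepsilon$, and the rest are in the second club. With $D=m/2-\pi(r)>0$,
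\[
G_\theta=\frac m2-\frac{DM}{1-\varepsilon}<\frac m2-\frac{DM\iota}{(1-\iota)\varepsilon}=G_\tau,
\]
because $\iota<\varepsilon$.

\medskip\noindent
\emph{If none of the four cases holds, then $\theta$ is scrupulously selfish.} We first show that for all $k\in[0,1]$, $r\in\Sym$, and agreements $\gamma$,
\begin{equation}\label{e:lp}
kI(r)+(1-k)O(\gamma)\ge w\quad\Longrightarrow\quad k\pi(r)+(1-k)\pi(\gamma)\ge m/2.
\end{equation}
Suppose \eqref{e:lp} fails. Since Case 1 is excluded, $k<1$. As $I(r)\le w$, we have $O(\gamma)\ge w$, so $\pi(\gamma)\ge m/2$ because Case 2 is excluded. Hence $k>0$ and $r$ is inefficient. Excluding Case 1 again gives $I(r)<w$, and so $O(\gamma)>w$. Now
\[
(1-k)(O(\gamma)-w)\ge k(w-I(r)),\qquad(1-k)(\pi(\gamma)-m/2)<k(m/2-\pi(r)).
\]
These inequalities imply \eqref{e:ratio}, which is Case 3. This proves \eqref{e:lp}.

Minimizing the material payoff in \eqref{e:lp} subject to the utility constraint is a feasible linear program in $(kr,(1-k)\gamma)$, with value at least $m/2$. By duality there is $c\ge0$ such that
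\[
\pi(r)-\frac m2\ge c\,(I(r)-w)\ \text{ for all }r\in\Sym,\qquad
\pi(\gamma)-\frac m2\ge c\,(O(\gamma)-w)\ \text{ for all }\gamma.
\]
Since some $r\in\Sym$ is inefficient, $c>0$. Replace $u_\theta$ by $c(u_\theta-w)+m/2$. Then conditions (i) and (ii) of Definition \ref{d:scr} hold, and $w=m/2$.

Because Case 1 is excluded, $\alpha^*$ is efficient. Because Case 4 is excluded, $O(\alpha^*)=m/2=I(\alpha^*)=\pi(\alpha^*)$. Since $O\le\pi$ and $O\le I$ pointwise, the three functions agree on the support of $\alpha^*$. This support contains an efficient pair and its reverse, which gives (iii). \qed

\subsubsection{Proof of Proposition \ref{p:pair}}

Normalize as in Definition \ref{d:scr}. Consider a steady state far along the defining sequence, so that $d=n_\theta-n_\tau$ is close to $1-2\varepsilon>0$. Let $\sigma_\theta$ be the total weight of type $\theta$. Then $d\le|Q_{\theta\theta}|\le\sigma_\theta^2/\eta$.

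At the empty history, type $\theta$ has $S=0$ and $L=n_\theta/(\sigma_\theta\bar\sigma)$. Consider the proposal that type $\theta$ on both sides follow the same pledge to $\bar e$. The partner has type $\theta$ with probability $\sigma_\theta/\bar\sigma$. Hence, whatever type $\tau$ does,
\[
\hat L\ge\frac{\sigma_\theta}{\bar\sigma\eta}\ge\max\big\{dL,\ \sqrt{d/\eta}\big\}.
\]
By \eqref{e:one}, $\hat S\ge(m/2-V_\theta)\hat L-R$. Since the proposal does not block, $\hat S\le\xi(\hat L+L)$ for one side and some behavior of type $\tau$. Thus
\[
m/2-V_\theta\le R\sqrt{\eta/d}+\xi(1+1/d).
\]
In the limit $V_\theta\ge m/2$, and the proof concludes as in Proposition \ref{p:char}(i). \qed

\subsection{Proofs for Section \ref{s:par}: Parochialism}

\subsubsection{Proof of Proposition \ref{p:reverse}}

For a parochial efficient type, $\alpha^*$ is efficient and $O(\alpha^*)=0<m=w$. Case 4 above applies for every $\varepsilon$, which proves (i).

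For (ii), type $\tau$ is scrupulously selfish, so every stable outcome has $G_\tau\ge m/2\ge G_\theta$. It remains to find, for each $\varepsilon$, a strongly stable outcome with a positive mass of inefficient play. Inequality \eqref{e:agg} is then strict, and $G_\theta<m/2\le G_\tau$.

\emph{Construction.} Choose $(a^*,a^\dagger)\in\E$ with $H=\pi(a^*,a^\dagger)>m/2$. Let $r$ be the equal mixture of an inefficient pair and its reverse. In this proof, $q\in(0,1)$ denotes the entry share of type $\theta$ in the main club. Its probation agreement is $r$, and $\ell$ is determined by
\[
\lambda\equiv\frac\ell{1-\ell}=\frac{m(1-q)}{2(m-W(r))}.
\]
At sorting, both types report $1$ in role 1. In role 2, type $\theta$ reports $1$ and type $\tau$ reports $0$. After reports $(1,1)$, role 1 plays $a^*$ and role 2 plays $a^\dagger$. All other reports lead to separation. The average utilities in this club are
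\[
v_\theta=\frac{\lambda qW(r)+qm}{\lambda+(1+q)/2}=qm,\qquad v_\tau=\frac{qH}{q+2\lambda},
\]
and the share of type $\tau$ in its outcome is
\[
\varepsilon(q)=\frac{(1-q)(\lambda+q/2)}{(1-q)(\lambda+q/2)+q(\lambda+(1+q)/2)}.
\]
As $q$ rises from $0$ to $1$, $v_\tau$ rises continuously from $0$ to $H$. Let $q^*$ solve $v_\tau=m/2$. The function $\varepsilon(q)$ is continuous and tends to zero as $q\to1$.

If $\varepsilon\le\varepsilon(q^*)$, choose $q\ge q^*$ with $\varepsilon(q)=\varepsilon$ and use the main club alone. Otherwise take $q=q^*$, and put the excess type-$\tau$ agents in a plain club of their own with an efficient symmetric agreement. In both cases $V_\theta(Q)=qm$ and $V_\tau(Q)=v_\tau\ge m/2$. Take $\zeta=0$, and let all drifters have type $\tau$ and play a symmetric Nash equilibrium of the one-shot game between two such agents.

\emph{Stability.} In the main club,
\begin{align*}
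P_\theta(v_\theta)&=-q(m-W(r)),&X_\theta(v_\theta)&=qm(1-q)/2,\\
P_\tau(v_\tau)&=-v_\tau,&X_\tau(v_\tau)&=q(H-v_\tau)/2.
\end{align*}
Role 2 contributes nothing to either $X_t$, because it gives type $\theta$ exactly $qm$ and type $\tau$ only $m-H<v_\tau$. Thus $\lambda P_t+X_t=0$ for both types. The plain club and the drifters give type $\theta$ zero and type $\tau$ at most $m/2$. Finally, $g_\theta=0$ and $g_\tau=m/2$. By Lemma \ref{l:club}, $Q$ is stable.

\emph{Blocking pairs.} At the empty history (for small $\eta$) and at probation histories, each side has type $\theta$ with the same probability $p\le q$. Lemma \ref{l:pairs}(a) gives $S\ge-o(1)L$ for both types. At these posteriors $h_\theta=pm\le v_\theta$ and $h_\tau=m/2\le v_\tau$. By Lemma \ref{l:pairs}(b), a proposal that targets the same type on both sides can be held to $\hat S\le o(1)\hat L$ for one side.

Suppose a proposal targets $\theta$ on one side and $\tau$ on the other. Let the nontargeted type-$\theta$ agents on the second side leave after one period. The targeted type-$\theta$ agent then receives total expected utility at most $qm$. Since $\hat L\ge1$,
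\begin{equation}\label{e:cross}
\hat S\le qm-V_\theta\hat L\le(qm-V_\theta)\hat L=o(1)\hat L.
\end{equation}

After sorting, role 2 has type $\theta$ for sure and role 1 has type $\theta$ with probability $q$. A type-$\theta$ agent in role 1 has $S=(m-V_\theta)/\eta$, the largest possible surplus, and cannot gain. If type $\tau$ is targeted in role 1, then \eqref{e:cross} applies to the agent in role 2, whose current surplus is $S=(qm-V_\theta)L=o(1)L$.

In every case, some behavior of the nontargeted types gives one side $\hat S-S\le o(1)(\hat L+L)$. Hence $Q$ is strongly stable. \qed

\subsubsection{More on Example \ref{x:bos}}\label{a:ex}

For type $\theta$, the expected sum of $u_\theta-6q$ over a partnership, multiplied by $\eta$, is
\[
-4q(1-B)+\frac B2\big[q(6-6q)-(1-q)\eta\cdot6q\big]=-4q(1-B)+3Bq(1-q)(1-\eta)=0.
\]
Hence $V_\theta=6q$ exactly. In the limit, the times that type $\theta$ spends in the standoff, in role 1, and in role 2 are in the ratio $3:18:20$. For type $\tau$ the ratio, on the same scale, is $3:18:0$. This gives the stated values of $\varepsilon$, $G_\theta$, and $G_\tau$, as well as $V_\tau\to24/7$. Take $\eta$ small enough that $3<V_\tau<4$.

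For each type, the surplus from conforming is zero at the start. Since the flow surplus in the standoff is negative, the surplus from conforming stays nonnegative until the decisive coin toss. Playing $y$ during the standoff ends the partnership and yields $6q=V_\theta$ or $2<V_\tau$ in that period, so it is not profitable.

After the toss, both prescribed actions are one-shot best replies for both types. Staying in role 1 yields positive surplus. Staying in role 2 yields zero surplus for type $\theta$ and negative surplus for type $\tau$. Thus no strategy has positive expected surplus, and the steady state is a Nash equilibrium.

Because $V_\theta=6q$, $V_\tau>3$, and $S\ge0$ hold exactly, the preceding argument against blocking pairs applies with no error terms. Because $V_\theta$ and $V_\tau$ have limits strictly above $g_\theta=0$ and $g_\tau=3$, the proof of Lemma \ref{l:group} excludes blocking groups at $\xi=0$ for small $\eta$.

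\subsubsection{Proof of Proposition \ref{p:intuitive}}

Fix an intuitive stable outcome and write $\mu=\mu_\theta[\theta]$. By Lemma \ref{l:group}, $V_\tau\ge g_\tau=m/2$, so $V_\tau-b>\min W/2$. As $\alpha$ ranges over $\Sym$, $\pi(\alpha)$ takes every value in $[\min W/2,\,m/2]$. Whenever $\pi(\alpha)<V_\tau-b$, the agreement hurts type $\tau$ with either partner, so the refinement requires $V_\theta\ge W(\alpha)=2\pi(\alpha)$. Therefore
\begin{equation}\label{e:int}
V_\theta\ge\min\{m,\ 2(V_\tau-b)\}.
\end{equation}

If $V_\theta\ge m$, then $\mu=1$ because $V_\theta\le\mu m$. Otherwise \eqref{e:int} gives $V_\tau\le V_\theta/2+b$. Symmetry of $Q_{\theta\theta}$ gives $G_\theta\ge V_\theta/2+(1-\mu)\min\pi$. Together with \eqref{e:mimic}, these yield
\[
V_\theta/2+b\ge V_\tau\ge G_\theta+b\mu\ge V_\theta/2+(1-\mu)\min\pi+b\mu.
\]
Thus $(1-\mu)(\min\pi-b)\le0$, and again $\mu=1$.

Type $\tau$ is therefore matched only with itself, so $m/2\le V_\tau=G_\tau\le m/2$. Now \eqref{e:mimic} gives $G_\theta\le m/2-b$, while \eqref{e:int} gives $2G_\theta=V_\theta\ge m-2b$. This establishes the stated values.

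For existence, put each type in its own plain club. Type $\theta$ plays some $r\in\Sym$ with $\pi(r)=m/2-b$, and type $\tau$ plays an efficient symmetric agreement. Take $\zeta=0$, with type-$\tau$ drifters who play a symmetric Nash equilibrium of the material game. Then $V_\theta=m-2b>0=g_\theta$ and $V_\tau=m/2=g_\tau$. Type $\tau$ would obtain exactly $m/2$ in the other club and at most $m/2$ against drifters. Type $\theta$ would obtain zero in either place. By Lemma \ref{l:club}, the outcome is stable.

It is also intuitive. Any $\alpha\in\Sym$ with $W(\alpha)>m-2b$ has $u_\tau(\alpha,\theta)>V_\tau$, and no $\alpha\in\Sym$ has $u_\tau(\alpha,\tau)>V_\tau$. \qed

\end{document}
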